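\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cV}{{\cal V}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the distribution of the Wigner reaction matrix of a general absorbing medium probed through a Gaussian grain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
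The nonlinear $\sigma$-model predicts that a disordered medium affects the Wigner reaction matrix $K$ at a point contact only through an order parameter. We prove this, without supersymmetry, when the contact is an $N\times N$ GOE or GUE block (a grain) attached to a fixed number $M$ of channels by randomly oriented vectors. The only assumption on the rest of the system is that the energy stays in the bulk of the local spectrum of the grain. As $N\to\infty$, uniformly in size, geometry, disorder and absorption, $K$ is distributed as the reaction matrix of an ideal chaotic cavity with explicitly given lossy channels. This covers Wegner's orbital model on any graph, localized or not, if the contact has bounded degree and its bonds are below an $N$-independent threshold. We also classify the possible limits. They are exactly the laws with the unitary invariance of the $\sigma$-model for all $M$, and each determines the law of its order parameter. For broken time-reversal invariance we find the distribution of the whole matrix in closed form for every $M$, and deduce Fyodorov's formula for the density of its complex eigenvalues.
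\end{abstract}

\section{\small Introduction}

Consider waves which enter a disordered medium through $M$ channels attached at one place, and which are partly absorbed inside. If $H$ is the Hamiltonian of the medium and the columns of $W$ are the coupling vectors, the reflection is described by the Wigner reaction matrix
\begin{equation}\label{K}
K=W^\dagger(z-H)^{-1}W,\qquad z=E+i\alpha ,
\end{equation}
where $\alpha>0$ is the absorption rate. In microwave experiments $K$ is measured as an impedance. We refer to \cite{FSS,FS26} for reviews.

Most of what is known about $K$ in an extended medium comes from the supersymmetric nonlinear $\sigma$-model \cite{Efe}. In that theory the geometry, the absorption and the effects of Anderson localization all enter through the order parameter function \cite{Zirn}. For broken time-reversal invariance this is a function $\cF(\lambda,\lambda_1)$ on $[-1,1]\times[1,\infty)$. Normalize $K$ to have mean $-i$ and write its eigenvalues as $u-iv$. Fyodorov \cite{F} derived from the $\sigma$-model that their mean density is
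\begin{equation}\label{fyo}
\rho_M(u,v)=\frac{1}{4\pi}\left(\partial_u^2+\partial_v^2\right)\phi_M(x),\qquad x=\frac{u^2+v^2+1}{2v},
\end{equation}
\begin{equation}\label{phiM}
\phi_M(x)=\frac{(-1)^{M-1}}{(M-1)!}\int_{-1}^1(x-\lambda)^M\,\partial_x^{M-1}\frac{\cF(\lambda,x)}{(x-\lambda)^2}\,d\lambda .
\end{equation}
This formula is the basis of the theory of resonance widths in \cite{FST}. The fact that $v^2\rho_1$ depends on $x$ alone gives the Mirlin--Fyodorov symmetry of the local density of states \cite{MF}, which in turn underlies the symmetry of multifractal spectra \cite{MFME}.

These predictions leave three questions open. The first is whether they hold for a Hamiltonian. Without absorption $K$ is expected to be a Cauchy random matrix \cite{Bro}. This is proved for unitarily invariant ensembles \cite{FKN}, and in considerable generality for $M=1$ \cite{AW}. The $\sigma$-model for spectral correlations has been derived from block band matrices on a fixed lattice \cite{ShSh}. The recent proof of Wigner--Dyson statistics for the weakly disordered Anderson model \cite{YY} concerns samples which are ergodic as a whole. None of these results describes an absorbing medium of unrestricted size and geometry.

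The second question is what the order parameter means probabilistically, and which order parameters can occur. The third is the distribution of the whole matrix. For a single cavity this is known for $M\le2$ with broken time-reversal invariance \cite{BB97} and for weak absorption \cite{BB01}, and the mean density of reflection eigenvalues was found in \cite{SS}. The review \cite[Sec.~5.2]{FS26} records that no closed form of the full distribution at finite absorption is known.

In the present paper we answer the first two questions for media probed through a Gaussian grain, in the orthogonal ($\beta=1$) and unitary ($\beta=2$) classes. We answer the third for $\beta=2$.

Put $\mathbb F=\mathbb R$ or $\mathbb C$ according to the class. Let $V$ be an $N\times N$ Hermitian matrix over $\mathbb F$ with density proportional to $\exp(-\frac{\beta N}{4}\Tr V^2)$, and let
\begin{equation}\label{H}
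H=\begin{pmatrix}V+h&t^\dagger\\ t&H'\end{pmatrix}.
\end{equation}
Here $h,t,H'$ are independent of $V$, and real if $\beta=1$. The self-adjoint operator $H'$ may act in a space of any dimension. The channels are attached to the grain by a uniformly distributed $N\times M$ isometry $W$ over $\mathbb F$, independent of $H$. Other coupling strengths only rescale the rows and columns of $K$. If the law of $H$ is invariant under rotations of the grain, one may equally take for $W$ the first $M$ basis vectors. By the Schur complement formula,
\begin{equation}\label{Z}
K=W^\dagger(Z-V)^{-1}W,\qquad Z=z-h-t^\dagger(z-H')^{-1}t .
\end{equation}
We will use only that $\Im Z:=(Z-Z^\dagger)/2i\ge0$, and that $Z=Z^T$ if $\beta=1$. Any such matrix will be called a \emph{medium}. This allows for non-uniform absorption, open boundaries and further leads.

Write $\tr=N^{-1}\Tr$. Our one assumption is that, for a fixed $b_0>0$, the Pastur equation has a solution
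\begin{equation}\label{bulk}
m=\tr\,(Z-m)^{-1},\qquad m=a-ib,\quad b\ge b_0 .
\end{equation}
Such a solution is unique by the Schwarz lemma, and $b/\pi$ is the self-consistent density of states in the grain. We define
\begin{equation}\label{ST}
S=(K-m)(K-\bar m)^{-1},\qquad \cR=(Z-\bar m)(Z-m)^{-1},\qquad \cT=1-\cR^\dagger\cR .
\end{equation}
Both $S$ and $\cR$ are contractions. Up to a phase, $S$ is the scattering matrix for perfectly coupled channels. The eigenvalues of $\cT$ are the transmission coefficients from the grain to the places where flux is lost. They do not involve $V$ or $W$.

Condition \eqref{bulk} can be checked locally. The following is proved in Appendix B.

\begin{proposition}\label{prop}
Let $E_0<2$ and $D\ge1$. There are $b_0,\theta_0,C>0$ such that the following holds for $h=0$, $|E|\le E_0$, $0<\alpha\le1$ and $0<\theta\le\theta_0$.

(i) If $t$ has rank at most $\theta N$, then \eqref{bulk} holds for every $H'$.

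(ii) Suppose that $\|t\|\le\theta$ and that $t$ maps into $D$ other grains of size $N$. Suppose that on each of them $H'$ contains an additive copy of $V$, independent of everything else. Then \eqref{bulk} holds with probability at least $1-C/N$, whatever the rest of $H'$.

In both cases $m-m_{sc}(z)\to0$ in probability if $N\to\infty$ and $\theta\to0$, where $m_{sc}$ is the solution of \eqref{bulk} for $Z=z$.
\end{proposition}

Case (i) allows $H'$ to be an Anderson model on any lattice. Case (ii) is Wegner's $N$-orbital model on any graph. It includes hopping of a small fixed strength, and also hopping of order $N^{-1/2}$, where localization sets in \cite{PSSS}.

We now describe the limit. A \emph{circular} matrix is one from the COE ($\beta=1$) or the CUE ($\beta=2$). For a matrix $U$ with diagonal blocks of sizes $M$ and $n$, terminating the last $n$ channels by a reflector $\rho$ gives
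\begin{equation}\label{star}
U\star\rho=U_{11}+U_{12}\,\rho\,(1-U_{22}\rho)^{-1}U_{21}.
\end{equation}
For a list $T=(T_1,\dots,T_n)$ in $[0,1]$, let $\cP^M_T$ be the law of $U\star\rho$ with $U$ circular and $\rho=\diag\sqrt{1-T_j}$. This is an ideal cavity with $n$ lossy channels, as in the voltage-probe model \cite{BB97}. Many weak channels act as a uniform absorption $y$. We therefore let $\Omega$ consist of a point $\infty$ and of all
\[
\omega=(y;T_1\ge T_2\ge\dots),\qquad y\ge0,\quad 0\le T_j\le1,\quad \tau:=2y+\sum_jT_j<\infty .
\]
Convergence to a finite point means convergence of $\tau$ and of each $T_j$. Convergence to $\infty$ means $\tau\to\infty$. The space $\Omega$ is compact and metrizable, and the finite lists (with $y=0$) are dense in it. We write $\omega(\cT)$ for the list of eigenvalues of $\cT$.

\begin{theorem}\label{thm1}
Let $\beta\in\{1,2\}$ and $M\ge1$. The map $T\mapsto\cP^M_T$ extends to a weakly continuous map $\omega\mapsto\cP^M_\omega$ on $\Omega$, and $\cP^M_\infty$ is the point mass at $0$. For every $b_0>0$ and every continuous function $f$ of an $M\times M$ contraction,
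\[
\lim_{N\to\infty}\ \sup_Z\ \Bigl|\,\E f(S)-\int f\,d\cP^M_{\omega(\cT)}\Bigr|=0 ,
\]
where the supremum is over all deterministic media satisfying \eqref{bulk}.
\end{theorem}

For a random medium one conditions on $Z$. Seen from the contact, the medium is thus an ideal cavity with random losses, and the order parameter is the random point $\omega(\cT)$.

The next theorem shows that this description is forced by symmetry and contains no redundant parameters. Consider a sequence of laws of $M\times M$ contractions $S_M$, $M\ge1$, symmetric if $\beta=1$. We call it an \emph{isotropic family} if two conditions hold. First, the law of $S_M$ is invariant under $S\mapsto\su S\sv$ for unitary $\su,\sv$, with $\sv=\su^T$ if $\beta=1$. Second, $K_M=-i(1+S_M)(1-S_M)^{-1}$ is distributed as the upper left corner of $K_{M+1}$. The inverse exists almost surely by the first condition.

\begin{theorem}\label{thm2}
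Let $\beta\in\{1,2\}$. The formula $\mathrm{Law}(S_M)=\int\cP^M_\omega\,\Pi(d\omega)$, $M\ge1$, is a bijection between probability measures $\Pi$ on $\Omega$ and isotropic families. The measure $\Pi$ is the limit law of $\omega(1-S_M^\dagger S_M)$ as $M\to\infty$. Every isotropic family is the $N\to\infty$ limit of the laws of $S$ for some random media satisfying \eqref{bulk}.
\end{theorem}

To state the explicit results, put $\cF_\infty=0$ and otherwise
\begin{equation}\label{Fomega}
\cF_\omega(\lambda,\lambda_1)=e^{-y(\lambda_1-\lambda)}\prod_j\frac{2+T_j(\lambda-1)}{2+T_j(\lambda_1-1)} .
\end{equation}
For $0\le j\le M-1$ and $0<R<1$ define
\begin{equation}\label{varphi}
\varphi_j(R)=\int_{-\infty}^0\Bigl(\frac{1-R}{1-t}\Bigr)^M\cF_\omega\Bigl(\frac{1+t}{1-t},\frac{1+R}{1-R}\Bigr)\frac{t^{M-1-j}}{R-t}\,dt,
\end{equation}
\begin{equation}\label{wj}
w_j(R)=\frac{\partial_R^M\bigl[R^M\partial_R^M\varphi_j(R)\bigr]}{\bigl(j!\,(M-1-j)!\bigr)^2}.
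\end{equation}

\begin{theorem}\label{thm3}
Let $\beta=2$.

(a) Suppose that $\omega\neq\infty$, and that $y>0$ or $T_M>0$. Then $\cP^M_\omega$ is the law of $\su\diag(\sqrt{R_c})\,\sv$, where $\su,\sv,R$ are independent, $\su$ and $\sv$ are Haar unitary, and $R\in(0,1)^M$ has the density
\begin{equation}\label{jpd}
\frac1{M!}\det\bigl[R_c^{\,j}\bigr]\det\bigl[w_j(R_c)\bigr],\qquad 0\le j\le M-1,\quad 1\le c\le M .
\end{equation}

(b) For every isotropic family, the mean density of the eigenvalues $u-iv$ of $K_M$ in the region $v>0$, $(u,v)\ne(0,1)$, is given by \eqref{fyo}--\eqref{phiM} with $\cF=\int\cF_\omega\,\Pi(d\omega)$.
\end{theorem}

\begin{corollary}\label{cor}
Consider any sequence of random media, independent of $V$ and $W$, which satisfy \eqref{bulk} with probability tending to one. On the exceptional event put $m=-i$ and $\cT=0$. Let $u_c-iv_c$ be the eigenvalues of $(K-a)/b$.

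(i) For $\beta\in\{1,2\}$ and $M=1$ the Mirlin--Fyodorov symmetry holds: $\E f(v_1)-\E\,v_1f(1/v_1)\to0$ for all continuous $f$ with compact support in $(0,\infty)$.

(ii) For $\beta=2$, let $\rho_M$ be given by \eqref{fyo}--\eqref{phiM} with
\begin{equation}\label{OPF}
\cF(\lambda,\lambda_1)=\E\,\frac{\det\bigl(2+(\lambda-1)\cT\bigr)}{\det\bigl(2+(\lambda_1-1)\cT\bigr)} .
\end{equation}
Then $\E\sum_cf(u_c,v_c)-\int f\rho_M\,du\,dv\to0$ for all continuous $f$ with compact support in the region of Theorem \ref{thm3}(b).
\end{corollary}

\section{\small Derivation of the main results}

\subsection{\small Outline of the method}

We write $\chi=2-\beta$, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The Cayley transform of a matrix $\cK$ with $\Im\cK\le0$ is the contraction $S=(\cK+i)(\cK-i)^{-1}$. Its inverse is
\[
\cK=-i-2iY(S),\qquad Y(S):=(1-S)^{-1}S .
\]
The Schur complement formula gives
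\begin{equation}\label{corner}
Y(U\star\rho)=\bigl[(1-U(1\oplus\rho))^{-1}U\bigr]_{11}.
\end{equation}
In particular, taking a corner of $\cK$ corresponds to $S\mapsto S\star1$. We use the classical fact that $U\star1$ is circular whenever $U$ is \cite{Hua,Bro,Ner}. Equivalently, corners of Cauchy matrices are Cauchy. It follows that $\cP_T^M$ does not change when zeros are appended to $T$, and that $(\cP^M_T)_{M\ge1}$ is an isotropic family.

Let $O_N$ be random $N\times N$ unitary matrices, symmetric if $\beta=1$, with $1-O_N$ almost surely invertible. We call them \emph{locally circular} if, for every $r$ and every sequence $e=e_N$ of deterministic $N\times r$ isometries over $\mathbb F$,
\begin{equation}\label{loc}
e^\dagger Y(O_N)e\ \longrightarrow\ Y(U_r)\quad\text{in law},
\end{equation}
where $U_r$ is circular of size $r$. Circular matrices have this property by \eqref{corner}. Since every sequence $e_N$ is allowed, the convergence is uniform in $e$.

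The grain can be viewed as a scatterer with the unitary matrix $\cV=(V-m)(V-\bar m)^{-1}$. Indeed, put $\cG=(Z-m)^{-1}$. Then $(Z-V)^{-1}=\cG+\cG((V-m)^{-1}-\cG)^{-1}\cG$, that is,
\begin{equation}\label{Tmat}
(Z-V)^{-1}=\cG-2ib\,\cG\,(\cV^{-1}-\cR)^{-1}\cG,\qquad \cG=\frac{1-\cR}{2ib}.
\end{equation}
The matrix $\cV$ is far from circular. We show in Section \ref{s:lossless} that it nevertheless becomes locally circular when combined with any lossless medium obeying \eqref{bulk}. Section \ref{s:loss} shows that local circularity determines the response to losses of any rank. Theorems \ref{thm2} and \ref{thm3} are then statements about the ideal cavity.

\subsection{\small Computations for a lossless medium}\label{s:lossless}

\begin{lemma}\label{lem1}
Let $X=X_N$ be Hermitian matrices over $\mathbb F$, let $m=m_N=a-ib$ with $b\ge b_0$, and put $\cG=(X-m)^{-1}$. Assume that $\tr\cG-m\to0$. Let $P=P_N$ be $N\times r$ matrices over $\mathbb F$ such that $\cG P$ is an isometry. Then the Cayley transform of the Hermitian matrix
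\[
\cK=-i+b^{-1}P^\dagger\bigl[(X-V)^{-1}-\cG\bigr]P
\]
converges in law to $U_r$.
\end{lemma}

No bound on $\|X\|$ or $\|P\|$ is assumed. The idea is to construct a variation of $V$ which rotates the Cayley transform and almost preserves the Gaussian measure. Integration by parts is also the source of the loop equations, which characterize the sine process \cite{BH}. Here it is used to produce a group symmetry.

\begin{proof}
Let $G(\zeta)=(X+\zeta-V)^{-1}$ and $k(\zeta)=P^\dagger(G(\zeta)-\cG)P$. Appendix A shows that we may assume $\tr\cG=m$. It also proves that for $|\zeta|\le N^{-2/3}$, $\Im\zeta\ge N^{-4/5}$,
\begin{equation}\label{LL}
\E\,|\tr G(\zeta)-m|\le\frac{C}{N\Im\zeta},\qquad \E\,\|k(\zeta)\|^2\le\frac{C}{N\Im\zeta}.
\end{equation}
Moreover $|\tr G|$ and $\|k\|$ are at most $C$ throughout this domain, outside an event of probability smaller than any power of $1/N$. That event can be ignored below, because
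\begin{equation}\label{poly}
GP=\bigl(1+G(V-\zeta-m)\bigr)\cG P,\qquad k=P^\dagger G(V-\zeta-m)\cG P
\end{equation}
are bounded by polynomials in $N$ and $\|V\|$.

\emph{The variation.} Fix a complex Hermitian $r\times r$ matrix $A$ and an integer $J$. Constants will not depend on $J$. For $1\le j\le J$ put
\[
\eta_j=2^jN^{-3/4},\quad G_j=G(i\eta_j),\quad \Theta_j=\eta_j^2\,G_jPAP^\dagger G_j^\dagger,\quad h_j=\Theta_j+\chi\Theta_j^T .
\]
Each $h_j$ is a vector field on the space of matrices $V$. For small $\epsilon>0$ let $\cK_\epsilon=-i+k(i\epsilon)/b$, and let $S_\epsilon$ be its Cayley transform. By the resolvent identity, the derivative of $b\cK_\epsilon$ in the direction $\Theta_j$ is
\[
P^\dagger G(i\epsilon)\Theta_jG(i\epsilon)P=\frac{\eta_j^2}{\eta_j^2-\epsilon^2}\bigl(b(\cK_\epsilon+i)-k(i\eta_j)\bigr)A\bigl(b(\cK_\epsilon-i)-k(i\eta_j)^\dagger\bigr).
\]
We have $S_\epsilon=1+2i(\cK_\epsilon-i)^{-1}$ and $\|(\cK_\epsilon-i)^{-1}\|\le1$. Therefore
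\begin{equation}\label{rot}
\partial_{h_j}S_\epsilon=-2ib\,(S_\epsilon A+\chi A^TS_\epsilon)+O\bigl(\|k(i\eta_j)\|+\|k(i\eta_j)\|^2+\epsilon^2/\eta_j^2\bigr).
\end{equation}
All $J$ vector fields thus generate the same rotation, up to small errors.

\emph{The divergence.} Write $V=\sum_\mu\xi_\mu E_\mu$ with independent standard normal $\xi_\mu$. For any matrix $B$,
\begin{equation}\label{compl}
N\sum_\mu E_\mu\Tr(E_\mu B)=B+\chi B^T,\qquad N\sum_\mu E_\mu BE_\mu=\Tr B+\chi B^T .
\end{equation}
So $h_j$ has components $h_j^\mu=N\Tr(E_\mu\Theta_j)$. Put $d_j=\sum_\mu(\xi_\mu-\partial_\mu)h_j^\mu$. Gaussian integration by parts gives $\E\,\partial_{h_j}F=\E\,Fd_j$ and
\begin{equation}\label{iso}
\E\,d_ld_j=\E\sum_\mu h_l^\mu h_j^\mu+\E\sum_{\mu,\nu}\partial_\nu h_l^\mu\,\partial_\mu h_j^\nu .
\end{equation}
Let $l\le j$ and $L=1+j-l$. We claim that
\begin{equation}\label{claim}
|\E\,d_ld_j|\le CL^2\,\eta_l/\eta_j+o(1).
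\end{equation}
The Ward identity $\eta_jG_j^\dagger G_j=-\Im G_j$ gives $\|\Theta_j\|_2\le C\eta_j$. The first term of \eqref{iso} is therefore $O(N\eta_l\eta_j)=o(1)$.

For the second term, note that $\partial_\nu\Theta_j=G_jE_\nu\Theta_j+\Theta_jE_\nu G_j^\dagger$, and that by \eqref{compl}
\begin{multline*}
N^2\sum_{\mu,\nu}\Tr(E_\mu B_1E_\nu B_2)\Tr(E_\nu B_3E_\mu B_4)=\Tr(B_1B_3)\Tr(B_4B_2)\\
+\chi\bigl[\Tr(B_1B_4^T)\Tr(B_3^TB_2)+\Tr(B_3^TB_1^TB_4B_2)+\Tr(B_4B_1^TB_3^TB_2)\bigr].
\end{multline*}
Here $(B_1,B_2)$ is $(G_l,\Theta_l)$ or $(\Theta_l,G_l^\dagger)$, and $(B_3,B_4)$ is $(G_j,\Theta_j)$ or $(\Theta_j,G_j^\dagger)$. When $\chi=1$ the resolvents are symmetric and $P$ is real.

For real $x$ we have
\[
\frac1{|x+i\eta_l|\,|x+i\eta_j|}\le\frac{C}{\eta_j}\sum_{n=l}^j\frac{\eta_n}{x^2+\eta_n^2},
\]
and $\|P^\dagger\Im G_nP\|\le C$. Hence any product $\Xi$ of $p\ge1$ factors from $\{G_l,G_l^\dagger\}$ and $q\ge1$ factors from $\{G_j,G_j^\dagger\}$ satisfies
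\begin{equation}\label{word}
\|P^\dagger\Xi P\|\le CL\,\eta_l^{1-p}\eta_j^{-q}.
\end{equation}
Up to complex conjugation there are four kinds of terms.

(1) A single trace equals $\eta_l^2\eta_j^2$ times a trace containing two factors $P^\dagger\Xi P$, with three resolvents of each index in total. By \eqref{word} it is $O(L^2\eta_l/\eta_j)$.

(2) In a product of two traces, one may contain $\Theta_j$ and a resolvent of index $l$, and the other $\Theta_l$ and a resolvent of index $j$. By \eqref{word} they are $O(L)$ and $O(L\eta_l/\eta_j)$.

(3) In $\Tr(G_lG_j)\Tr(\Theta_j\Theta_l)$ the second factor is $O(L^2\eta_l^2)$. The first is, up to sign, a divided difference of $\Tr G-Nm$. So $\E|\Tr G_lG_j|\le C/(\eta_l\eta_j)$ by \eqref{LL}, where for $l=j$ we use Cauchy's formula on a circle of radius $\eta_j/2$.

(4) In $\chi\Tr(G_lG_j^\dagger)\Tr(\Theta_j^T\Theta_l)$ the first factor is $O(N/\eta_j)$ by the resolvent identity. The second is at most $C\eta_l^2\eta_j^2\|P^\dagger G_lG_jP\|^2$. As in (3), \eqref{LL} gives $\E\|P^\dagger G_lG_jP\|^2\le C/(N\eta_l\eta_j^2)$.

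Each kind contributes $O(L^2\eta_l/\eta_j)$, which proves \eqref{claim}.

\emph{Averaging over scales.} By \eqref{claim}, $\E(J^{-1}\sum_jd_j)^2\le C/J+o(1)$. Take $F=f(S_\epsilon)$ with $f$ smooth, and average $\E\,\partial_{h_j}F=\E\,Fd_j$ over $j$. Let $\epsilon\to0$, then $N\to\infty$, then $J\to\infty$. By \eqref{rot} and \eqref{LL}, every limit point $S$ of the Cayley transform of $\cK$ satisfies
\[
\E\,Df(S)\bigl[i(SA+\chi A^TS)\bigr]=0
\]
for all $f$ and $A$. Its law is therefore invariant under $S\mapsto S\su$ if $\beta=2$, and under $S\mapsto\su^TS\su$ if $\beta=1$, for all unitary $\su$. On unitary, respectively symmetric unitary, matrices this characterizes the circular ensemble.
\end{proof}

\subsection{\small Including absorption}\label{s:loss}

\begin{lemma}\label{lem2}
Let $O=O_N$ be locally circular. Let $T=T^{(N)}$ be lists of length $N$ converging to $\omega\ne\infty$, and put $\gamma=\diag(1-\sqrt{1-T_j})$. Let $q$ be deterministic $N\times M$ matrices over $\mathbb F$ with $q^\dagger q\to1$ and $\|\gamma^{1/2}q\|\to0$. Let $\epsilon_1,\dots,\epsilon_4$ be deterministic matrices tending to zero in norm. Suppose that
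\begin{equation}\label{Ks}
\cK(s)=-i+\epsilon_1+s\epsilon_2-2i\,(q^\dagger+s\epsilon_3)(O^{-1}-1+s\gamma)^{-1}(q+s\epsilon_4)
\end{equation}
satisfies $\Im\cK(s)\le0$ for $|1-s|<1$. Then the Cayley transform of $\cK(1)$ converges in law, and the limit depends only on $\beta$, $M$ and $\omega$.
\end{lemma}

\begin{proof}
The inverse in \eqref{Ks} exists for $|1-s|<1$. Indeed $|1-s\gamma_j|<1$ unless $\gamma_j=0$, so $O(1-s\gamma)x=x$ forces $\gamma x=0$ and $Ox=x$. With $Y=Y(O)$, its Taylor series at $s=0$ is $\sum_n(-s)^nY(\gamma Y)^n$.

Let $p_l=\gamma^{1/2}g_l$, where the $g_l$ are independent standard Gaussian vectors over $\mathbb F$. The Gram matrix $\Gamma$ of $p=(q,p_1,\dots,p_r)$ converges in law to a limit depending only on $\omega$. In fact $q^\dagger p_l\to0$, and
\[
p_l^\dagger p_{l'}\ \longrightarrow\ y\,\delta_{ll'}+\sum_j\bigl(1-\sqrt{1-T_j}\bigr)\bar g_{lj}g_{l'j},
\]
where on the right $y$ and $T_j$ are those of $\omega$. To see this, order the lists decreasingly and split the sum at $j=J$. The tail has variance $O(\tau^2/J)$ and mean $\frac12\delta_{ll'}\sum_{j>J}T_j^{(N)}+O(\tau^2/J)$. Now write $p=e\Gamma^{1/2}$ with an isometry $e$. By \eqref{loc}, $p^\dagger Yp$ converges in law to a limit depending only on $\omega$.

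Let $x,x'$ be any bounded sequences of deterministic vectors. For the same reason, $x^\dagger Yx'$, $x^\dagger Yp_1$, $p_1^\dagger Yx'$ and $p_1^\dagger Yp_2$ are tight. (For $\beta=1$ we split $x,x'$ into real and imaginary parts.) By the Paley--Zygmund inequality, a Gaussian linear or bilinear form exceeds half of its $L^2$ norm with probability bounded below. Applying this conditionally on $O$, we see that
\[
\Lambda=1+|x^\dagger Yx'|+\|x^\dagger Y\gamma^{1/2}\|+\|\gamma^{1/2}Yx'\|+\|\gamma^{1/2}Y\gamma^{1/2}\|_2
\]
is tight. Also $|x^\dagger Y(\gamma Y)^nx'|\le\Lambda^{n+1}$. So the Taylor coefficients of $\cK(s)$ obey a geometric bound with a tight constant, and the $\epsilon_j$ change each of them by $o(1)$ in probability.

Next, for $n\ge1$,
\[
x^\dagger Y(\gamma Y)^nx'=\E\bigl[(x^\dagger Yp_1)(p_1^\dagger Yp_2)\cdots(p_n^\dagger Yx')\,\big|\,O\bigr].
\]
By H\"older's inequality the product has conditional $L^2$ norm at most $C_n\Lambda^{n+1}$. Its average over $J$ independent sets of Gaussian vectors thus approximates the left side to within $C_n\Lambda^{n+1}J^{-1/2}$ in conditional $L^2$. For columns $x,x'$ of $q$, these averages are fixed polynomials in the entries of $p^\dagger Yp$. Letting $N\to\infty$ and then $J\to\infty$, we conclude that the Taylor coefficients of $\cK(s)$ converge jointly in law, to a limit depending only on $\omega$.

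The Cayley transforms $S(s)$ of $\cK(s)$ are holomorphic contractions on the disc $|1-s|<1$, so their laws are tight by Montel's theorem. Consider a joint limit point of $S(\cdot)$, the coefficients and the constant in their geometric bound. For small $s>0$, the limit $S(s)$ is the Cayley transform of the sum of the limiting series. By the identity theorem $S(1)$ is a fixed measurable function of the coefficients. Its law is therefore determined by $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By compactness it is enough to consider sequences of lists, and sequences of media, whose parameters converge to some $\omega\in\Omega$. We must show that in both cases the law of $S$ has the same limit, depending only on $\omega$. This also gives the continuous extension, since finite lists are dense.

\emph{Ideal cavities, $\omega\neq\infty$.} Append zeros so that the size of $U$ tends to infinity. By \eqref{corner}, Lemma \ref{lem2} applies with $O=U$, $\gamma=0\oplus(1-\rho)$, $\epsilon_j=0$, and $q$ the first $M$ basis vectors. So $U\star\rho$ converges in law. We call the limit $\cP^M_\omega$.

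\emph{Gaussian grains, $\omega\ne\infty$.} We treat a slightly more general case. Let $m=a-ib$ with $b\ge b_0$, and let $\cR$ be any contractions, symmetric if $\beta=1$, such that
\begin{equation}\label{approx}
\tr\frac{1-\cR}{2ib}-m\to0,\qquad \omega(1-\cR^\dagger\cR)\to\omega .
\end{equation}
Let $G[\cR]$ be the right side of \eqref{Tmat}, and $K=W^\dagger G[\cR]W$. A strict contraction corresponds to a matrix $Z$ with $\Im Z>0$. So $\Im G[\cR]\le0$ for strict contractions, and by continuity wherever $G[\cR]$ is defined.

Take a singular value decomposition $\cR=\su\rho\sv$, with $\sv=\su^T$ if $\beta=1$. Put
\[
\gamma=1-\rho,\qquad O=\sv\cV\su,\qquad \cG_0=\frac{1-\su\sv}{2ib}.
\]
Since $\Tr\gamma$ is bounded, $\tr\cG_0-m\to0$. The matrix $1-O$ is almost surely invertible, because $\cV$ has a density with respect to the circular ensemble.

We claim that $O$ is locally circular. Multiply $\su$ and $\sv$ by a phase so close to $1$ that $Y(O)$ changes by $o(1)$ in probability. In this way we may assume that $\cG_0$ is invertible. Then $X=m+\cG_0^{-1}$ is Hermitian over $\mathbb F$. Given an isometry $e$, put $P=\cG_0^{-1}\su e$. This matrix is real if $\beta=1$, because $\su^\dagger\cG_0=(\su^\dagger-\sv)/2ib$ is then real. We have $\cG_0P=\su e$ and $P^\dagger\cG_0=e^\dagger\sv$. So \eqref{Tmat} gives
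\[
P^\dagger\bigl[(X-V)^{-1}-\cG_0\bigr]P=-2ib\,e^\dagger Y(O)e ,
\]
and the claim follows from Lemma \ref{lem1}.

Now let $\cR(s)=\su(1-s\gamma)\sv$, which is a contraction for $|1-s|<1$. The function $\cK(s)=(W^\dagger G[\cR(s)]W-a)/b$ has the form \eqref{Ks}, with $q=\su^\dagger\cG_0W$ and
\[
\epsilon_1=\frac{W^\dagger\cG_0W-m}{b},\quad \epsilon_2=\frac{W^\dagger\su\gamma\sv W}{2ib^2},\quad \epsilon_3=\frac{W^\dagger\su\gamma}{2ib},\quad \epsilon_4=\frac{\gamma\sv W}{2ib}.
\]
For a uniformly distributed isometry and a fixed matrix $B$,
\begin{equation}\label{haar}
\E\|BW\|_2^2=M\tr B^\dagger B,\qquad \E\|W^\dagger BW-\tr B\|_2^2\le C_M\|B\|^2/N .
\end{equation}
Also $\|\cG_0\|\le1/b$ and $\tr\cG_0^\dagger\cG_0=-\Im\tr\cG_0/b\to1$. Hence $q^\dagger q\to1$, $\gamma^{1/2}q\to0$ and $\epsilon_j\to0$ in probability. Conditioning on $W$, Lemma \ref{lem2} shows that the law of $S$ tends to $\cP^M_\omega$.

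\emph{The case $\omega=\infty$.} We first show that
\begin{equation}\label{largey}
\int\|S\|_2^2\,d\cP^M_{(y;0)}\le C_M/y .
\end{equation}
Apply Lemma \ref{lem2} with $O$ circular, $q$ an isometry, $\epsilon_j=0$ and all $T_j=2y/N$. Then $\cK(1)+i=-2i\sum_{n\ge1}\rho^{n-1}q^\dagger O^nq$, with $\rho^2=1-2y/N$. The terms are orthogonal in $L^2$, since $O$ may be multiplied by a phase. The form factors of the COE and CUE satisfy $\E|\Tr O^n|^2\le2N$ \cite{Mehta}. With conjugation invariance and \eqref{haar} this gives $\E\|q^\dagger O^nq\|_2^2\le C_M/N$. Summing over $n$ and using $\|S\|_2\le\|\cK(1)+i\|_2$, we get \eqref{largey}.

Now suppose that $\tau\to\infty$, in either model. Fix $y$, and put $T_j'=2yT_j/\tau$ and $\rho_j'=\sqrt{1-T_j'}$. Then $T'\to(y;0)$. The matrix $S$ is a bounded holomorphic function, on the open polydisc, of those $\rho_j$ for which $T_j>0$. So by Poisson's formula it is the average of the matrices $S_\vartheta$ obtained by replacing $\rho_j$ with $\rho_j'e^{i\vartheta_j}$. Here the angles are independent and $\E\rho_j'e^{i\vartheta_j}=\rho_j$.

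In the cavity, $S_\vartheta$ has the law $\cP^M_{T'}$. In the Gaussian model the replacement changes $\tr\cR$ by a centred variable of variance at most $1/N$. So \eqref{approx} holds in probability, with limit $(y;0)$. In both cases Jensen's inequality and \eqref{largey} give $\limsup\E\|S\|_2^2\le C_M/y$. Since $y$ is arbitrary, $S\to0$.
\end{proof}

\subsection{\small Classification of order parameters}

We follow Vershik's ergodic method, which is applied to infinite Hermitian matrices in \cite{OV,BO}.

\begin{proof}[Proof of Theorem \ref{thm2}]
Unitary invariance passes to weak limits. The map $S\mapsto S\star1$ is continuous almost everywhere for every invariant law. So each $(\cP^M_\omega)_{M\ge1}$ is an isotropic family, and so is each mixture.

\emph{Every isotropic family is a mixture.} Fix $M$ and let $n\ge M$. In law, $S_n=\su\rho\sv$, where $\rho$ holds the singular values and $\su,\sv$ are Haar unitary and independent of $\rho$. They are independent of each other if $\beta=2$, and $\sv=\su^T$ if $\beta=1$. The $M\times M$ matrix $S'=(\su\rho\sv)\star1$ has the law of $S_M$.

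By the polar decomposition \cite{Bee}, a circular matrix of size $M+n$ can be realized as
\[
U=(1\oplus\sv)\begin{pmatrix}\sigma&\sqrt{1-\sigma\sigma^\dagger}&0\\ \sqrt{1-\sigma^\dagger\sigma}&-\sigma^\dagger&0\\0&0&1\end{pmatrix}(1\oplus\su).
\]
Here $\sigma$ is distributed as $U_{11}$ and is independent of $\su,\sv,\rho$. Substituting in \eqref{star},
\[
U\star\rho=\sigma+\sqrt{1-\sigma\sigma^\dagger}\;S'(1+\sigma^\dagger S')^{-1}\sqrt{1-\sigma^\dagger\sigma}.
\]
Since $\E\|\sigma\|_2^2\le2M^2/n$, the difference $U\star\rho-S'$ tends to zero in probability as $n\to\infty$. Let $\Pi_n$ be the law of $\omega(1-S_n^\dagger S_n)$. We have shown that $\int\cP^M_\omega\,\Pi_n(d\omega)$ converges to the law of $S_M$. By continuity in $\omega$, every limit point of $\Pi_n$ represents the family.

\emph{Uniqueness.} It suffices to show that under $\cP^M_\omega$,
\begin{equation}\label{recover}
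\omega(1-S^\dagger S)\to\omega\quad\text{in probability as }M\to\infty .
\end{equation}
This is clear for $\omega=\infty$. By continuity it is enough to prove it for finite lists, uniformly over those with bounded $\tau$.

Let $S=U\star\rho$ and $\xi=(1-U_{22}\rho)^{-1}U_{21}$. The matrix $U$ maps $(x,\rho\xi x)$ to $(Sx,\xi x)$, so $1-S^\dagger S=\xi^\dagger T\xi$. Its nonzero eigenvalues are those of $T^{1/2}\xi\xi^\dagger T^{1/2}$. Put $\gamma=1-\rho$, $Y=Y(U_{22})$ and $B=\gamma^{1/2}Y\gamma^{1/2}$. Using $U_{21}U_{21}^\dagger=1-U_{22}U_{22}^\dagger$, we find
\begin{equation}\label{pert}
T^{1/2}\xi\xi^\dagger T^{1/2}=T+\Delta\rho+\rho\Delta^\dagger-\Delta\Delta^\dagger,
\end{equation}
where
\[
\Delta=T^{1/2}(1-U_{22}\rho)^{-1}U_{22}T^{1/2}=(1+\rho)^{1/2}(1+B)^{-1}B\,(1+\rho)^{1/2}.
\]

By \eqref{corner}, the compression of $Y$ to a fixed two-dimensional subspace over $\mathbb F$ has the law of $Y(\sigma')$, where $\sigma'$ is the $2\times2$ corner of a circular matrix of size $M+2$. This law does not depend on the length of the list, and it concentrates at $0$ as $M\to\infty$. So for independent standard Gaussian vectors,
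\[
g_1^\dagger Bg_2\to0,\qquad g_1^\dagger(\rho T)^{1/2}Y(\rho T)^{1/2}g_1\to0
\]
in probability, uniformly. The first limit gives $\|B\|_2\to0$ by the Paley--Zygmund inequality. The second expression has conditional mean $\Tr\rho TY$ and conditional variance $O(\|B\|_2^2)$, so $\Tr\rho TY\to0$. Hence $\|\Delta\|_2\to0$ and $\Tr\rho\Delta\to0$. By \eqref{pert}, each eigenvalue and the trace of $1-S^\dagger S$ approach those of $T$. This proves \eqref{recover}.

\emph{Realization.} For a finite list choose $\kappa_j\in[0,1]$ with $T_j=4\kappa_j/(1+\kappa_j)^2$, and take $Z=i\diag(\kappa_1,\dots,\kappa_n,0,\dots,0)$. Then $m\to-i$ and $\omega(\cT)\to T$ as $N\to\infty$. Finitely supported measures on finite lists are dense, so Theorem \ref{thm1} and a diagonal argument realize every $\Pi$.
\end{proof}

\subsection{\small Explicit formulas for broken time-reversal invariance}

Below $\Delta(\cdot)$ is the Vandermonde determinant, and $s_\nu$ are the Schur functions. Note that $\cF_\omega(\lambda,\lambda_1)$ is continuous in $\omega\in\Omega$ and bounded by $e^{-\tau(1-\lambda)/2}$ for $-1\le\lambda<1$ and $\Re\lambda_1\ge1$.

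\begin{proof}[Proof of Theorem \ref{thm3}(a)]
First let $\omega$ be a list of $n\ge M$ distinct numbers in $(0,1)$, and put $a_i=1-T_i$. We start with the computation of Vidal and Kanzieper \cite{VK}, which we recall.

Put $\hat\rho=0\oplus\rho$. Then $U\star\rho$ is the upper left block of the unitary matrix
\[
\tilde U=-\hat\rho+\sqrt{1-\hat\rho^2}\;U(1-\hat\rho U)^{-1}\sqrt{1-\hat\rho^2}.
\]
The law of $\tilde U$ is the Poisson kernel, with density proportional to $|\det(1+\rho\tilde U_{22})|^{-2(M+n)}$ with respect to Haar measure \cite{Hua,Bro}. Under Haar measure the squared singular values $R$ of $\tilde U_{11}$ have density proportional to $\Delta(R)^2\prod_c(1-R_c)^{n-M}$. The block $\tilde U_{22}$ is then bi-unitarily invariant, with squared singular values $R'=(R,1,\dots,1)$ \cite{Bee}. By the Cauchy identity and Schur orthogonality, the conditional mean of the Poisson kernel given $R$ is proportional to
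\[
\sum_\nu\Bigl(\frac{s_\nu(1^{M+n})}{s_\nu(1^n)}\Bigr)^2s_\nu(a)s_\nu(R')\ \propto\ \frac{\det[f(a_iR'_j)]}{\Delta(a)\Delta(R')},\qquad f(t)=\sum_{l\ge0}\Bigl(\frac{(l+M)!}{l!}\Bigr)^2t^l .
\]
The second form follows from the hook-content and Cauchy--Binet formulas.

When $n-M$ of the $R_j'$ tend to $1$, their columns become the derivatives of $f(a_iR)$ at $R=1$ of orders $0,\dots,n-M-1$. The factor $\prod_c(1-R_c)^{n-M}$ cancels. These columns are linearly independent, since the density is not zero. By row operations the density of $R$ is proportional to $\Delta(R)\det[\tilde w_j(R_c)]$. Here $\tilde w_j$ is any basis of the $M$-dimensional space
\[
{\cal W}=\Bigl\{w=\sum_ic_if(a_i\,\cdot)\ :\ w(R)=O\bigl((1-R)^{n-M}\bigr)\text{ as }R\to1\Bigr\}.
\]

We now show that the functions \eqref{wj} belong to ${\cal W}$. Put ${\cal D}=\partial^MR^M\partial^M$, $k=M-1-j$ and $Q(t)=\prod_i(1-a_it)$. Then \eqref{varphi} reads
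\[
\varphi_j(R)=\frac{(1-R)^{n+M}}{Q(R)}\int_{-\infty}^0\frac{Q(t)\,t^k}{(1-t)^{n+M}}\,\frac{dt}{R-t}.
\]
The first fraction under the integral is a combination of the powers $(1-t)^{-p}$ with $1\le p\le n+M$. By induction on $p$,
\[
\int_{-\infty}^0\frac{dt}{(1-t)^p(R-t)}=-\frac{1}{(1-R)^p}\Bigl(\log R+\sum_{l=1}^{p-1}\frac{(1-R)^l}{l}\Bigr).
\]
Hence $\varphi_j+R^k\log R$ is a polynomial of degree less than $n+M$, divided by $Q$. It is therefore a combination of the functions $R^M/(1-a_iR)$, plus a polynomial of degree less than $M$. The operator ${\cal D}$ annihilates such polynomials and $R^k\log R$, and it maps $R^M/(1-aR)$ to $f(aR)$. Finally, $\varphi_j$ vanishes to order $n+M$ at $R=1$. So $w_j\in{\cal W}$.

Next we compute moments, for any $\omega$ as in (a). Near $R=0$ the function $\varphi_j+R^k\log R$ is analytic. This is because the factor multiplying $1/(R-t)$ in \eqref{varphi} is analytic near $t=R=0$ and equals $R^k$ at $t=R$. Thus
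\[
R^M\partial^M\varphi_j=(-1)^{j+1}j!\,k!\,R^k+O(R^M).
\]
As $R\to1$, the assumption on $\omega$ gives $\varphi_j=O((1-R)^{2M})$ on the disc of radius $(1-R)/2$ about $R$. So the derivatives of order less than $2M$ vanish at $1$, and $w_j$ is bounded. Integration by parts gives
\begin{equation}\label{mom}
\int_0^1R^lw_j\,dR=\begin{cases}\delta_{lj},&0\le l<M,\\[4pt] \dfrac{(-1)^M\,l!}{(l-M)!\,(j!\,k!)^2}\displaystyle\int_0^1R^l\,\partial^M\varphi_j\,dR,&l\ge M.\end{cases}
\end{equation}
So the $w_j$ are linearly independent, and \eqref{jpd} has total mass one by Andr\'eief's identity. This proves (a) for lists of distinct numbers in $(0,1)$.

Approximate a general $\omega$ by such lists. The $w_j$ converge locally uniformly on $(0,1)$. So the restriction of the limit law to the open cube has the density \eqref{jpd}. Since its mass is one, it is the whole law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(b)]
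As distributions in the stated region, both sides are linear in $\Pi$ and continuous in $\omega$. So we may take $\omega$ to be a list as above. Then $S$ has a bi-unitarily invariant density. By the Schur decomposition, the density of its eigenvalues $\zeta_c$ is $|\Delta(\zeta)|^2$ times a function of their moduli; see also \cite{KK}. Now $|\Delta(\zeta)|^2$ is a trigonometric polynomial of degree $M-1$ in each argument. As in the work of Rains \cite{Rains} on unitary matrices, it follows that
\begin{equation}\label{offdiag}
\E\sum_c|\zeta_c|^{2p}=\E\,|\Tr S^p|^2\qquad\text{for }p\ge M .
\end{equation}

Let $\sigma_j(\zeta)$ be the determinant $\det[\zeta_c^{\,l}]_{0\le l<M}$ with the exponent $j$ replaced by $j+p$, divided by the original determinant. Then $\Tr S^p=\sum_j\sigma_j(S)$, and the $\sigma_j$ are distinct Schur functions up to sign. Schur orthogonality gives
\[
\E|\Tr S^p|^2=\sum_j\frac{\E\,\sigma_j(S^\dagger S)}{\sigma_j(1^M)}.
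\]
By \eqref{jpd}, \eqref{mom} and Weyl's dimension formula,
\[
\E\,\sigma_j(S^\dagger S)=\int_0^1R^{j+p}w_j\,dR,\qquad \sigma_j(1^M)=\frac{(-1)^{k}\,(j+p)!}{p\,(j+p-M)!\,j!\,k!},
\]
where again $k=M-1-j$.

Let ${\cal N}(R)$ be the mean number of eigenvalues with $|\zeta_c|^2>R$. The left side of \eqref{offdiag} is $p\int_0^1R^{p-1}{\cal N}\,dR$. The moments with $p\ge M$ determine ${\cal N}$, so \eqref{mom} gives
\[
{\cal N}(R)=(-1)^MR\sum_j\frac{(-1)^kR^j}{j!\,k!}\,\partial^M\varphi_j=\frac{(-1)^MR}{(M-1)!}\int_{-\infty}^0(R-t)^{M-1}\partial_R^M\frac{\tilde F(t,R)}{R-t}\,dt .
\]
Here $\tilde F$ is the product of the first two factors under the integral in \eqref{varphi}. For any function $g$,
\[
(R-t)^{M-1}\partial_R^M\bigl[(R-t)g\bigr]=\partial_R\bigl[(R-t)^M\partial_R^{M-1}g\bigr].
\]
Taking $g=\tilde F/(R-t)^2$, we obtain ${\cal N}=-R\,\partial_R\phi$ with
\[
\phi=-\int_{-\infty}^0\operatorname*{Res}_{r=R}\left[\Bigl(\frac{(t-R)(1-r)}{(r-R)(1-t)}\Bigr)^M\frac{\cF_\omega(\lambda,\lambda_1)}{(r-t)^2}\right]dt .
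\]
In this formula $\lambda$ and $\lambda_1$ are the images of $t$ and $r$ under $t\mapsto(1+t)/(1-t)$. Let $x$ be the image of $R$. The fraction raised to the power $M$ equals $(\lambda-x)/(\lambda_1-x)$, and $dt\,dr/(r-t)^2=d\lambda\,d\lambda_1/(\lambda_1-\lambda)^2$. Evaluating the residue at $\lambda_1=x$ gives $\phi=\phi_M(x)$.

The mean density of the $\zeta_c$ is $-{\cal N}'(R)/\pi$ at $R=|\zeta|^2$. This is the Laplacian of $\phi/4\pi$ in the variable $\zeta$. The Cayley transform is conformal and turns $(1+R)/(1-R)$ into $(u^2+v^2+1)/2v$. This proves \eqref{fyo}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Part (ii) follows from Theorems \ref{thm1} and \ref{thm3}(b), since $\sum_cf(u_c,v_c)$ is a continuous function of $S$.

For (i), every limit point of $S=re^{i\vartheta}$ has a uniform angle, independent of $r$. The variable $v=(1-r^2)/|1-re^{i\vartheta}|^2$ is continuous except at $S=1$. If $r=1$ it vanishes and contributes to neither side. If $r<1$ it is the Jacobian of the involution $e^{i\vartheta}\mapsto(r-e^{i\vartheta})/(1-re^{i\vartheta})$, which therefore sends $v$ to $1/v$. Changing variables gives the claim.
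\end{proof}

We add some comments on the results.

\medskip\noindent
{\bf Remark 1.} For an isolated grain $Z=z$. If $|E|<2$ and $N\alpha$ is fixed, then $\omega(\cT)\to(y;0)$, where $y$ is $2\pi\alpha$ divided by the mean level spacing. Then $\cF=e^{-y(\lambda_1-\lambda)}$, which is the zero-dimensional order parameter function of \cite{F}. With this $\cF$, formula \eqref{jpd} gives the full distribution of $K$ for a GUE cavity, for any $M$ and any $y>0$.

\medskip\noindent
{\bf Remark 2.} In the supersymmetric approach one formally replaces $V$ by $a-ibQ$, with a supermatrix $Q$. The resulting superdeterminant is the ratio in \eqref{OPF}. This is why we call \eqref{OPF} the order parameter function, although the proofs do not use this identification. The mean density is linear in $\cF_\omega$, whereas the full law of $K$ involves averages of products of $M$ such factors. Formula \eqref{Fomega} also shows that every $\cF$ arising here satisfies $\partial_\lambda^j(-\partial_{\lambda_1})^k\cF\ge0$ for $|\lambda|<1<\lambda_1$ and all $j,k\ge0$.

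\medskip\noindent
{\bf Remark 3.} The derivation in \cite{F} continues a correlation function of traces analytically, and finds that pairs of distinct eigenvalues do not contribute to the jump. Identity \eqref{offdiag} is the counterpart of that step. Its proof uses $\beta=2$.

\medskip
To conclude, we have shown that a medium behind a Gaussian grain, at an energy in the local bulk, acts on the reaction matrix only through the spectrum of $\cT$. We have classified the resulting laws and computed them for $\beta=2$. We have not computed the law of $\omega(\cT)$ for any extended medium. That is where the question of localization now resides. Non-Gaussian grains, the symplectic class and explicit densities for $\beta=1$ are also not treated here.

\section*{\small Appendix A: resolvent estimates}

We work under the assumptions of Lemma \ref{lem1}. Constants depend only on $b_0$ and $r$.

Since $\Im\cG=-b\,\cG^\dagger\cG$, we have $\tr\cG^\dagger\cG\to1$, and
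\[
\Re\tr\cG^2=\tr\cG^\dagger\cG-2\tr(\Im\cG)^2\le1-2b_0^2+o(1).
\]
The derivatives of $\tr(X+\zeta-\mu)^{-1}$ are bounded for $|\zeta|,|\mu-m|\le b_0/4$. By the implicit function theorem, the equation $\mu=\tr(X+\zeta-\mu)^{-1}$ has an analytic solution $m(\zeta)$ on a fixed disc $|\zeta|\le c$. It satisfies $m(0)=m+o(1)$, $|m'|\le C$ and $b(\zeta):=-\Im m(\zeta)\ge b_0/2$. Replacing $m$ by $m(0)$ changes $P^\dagger\cG P$ and $\cG P$ by $o(1)$. After multiplying $P$ by a matrix $1+o(1)$, we may thus assume that $m(0)=m$.

We use the method of characteristics; compare \cite{HL,vSW}. Let $V_t$ be a matrix Brownian motion with $V_1=V$. Put
\[
z_t=\zeta-(1-t)m(\zeta),\qquad \eta_t=\Im z_t,\qquad G_t=(X+z_t-V_t)^{-1},
\]
\[
e_t=\tr G_t-m(\zeta),\qquad k_t=P^\dagger(G_t-\cG)P .
\]
Then $e_0=0$, and $\|k_0\|\le C|\zeta|\le\frac12$ if $c$ is small. By It\^o's formula and \eqref{compl},
\begin{equation}\label{ito}
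dG_t=G_t\,dV_t\,G_t+e_tG_t^2\,dt+\chi N^{-1}G_t^3\,dt .
\end{equation}

Let $\ell=N^{1/100}$. Stop the process when $\eta_t\le N^{-9/10}$, or $|e_t|\ge\ell^2/(N\eta_t)$, or $\|k_t\|\ge1$. Until then the Ward identity gives
\[
\tr G_t^\dagger G_t\le\frac{b(\zeta)+|e_t|}{\eta_t},\qquad \|G_tP\|^2\le\frac C{\eta_t}.
\]
So the martingale parts $\mathcal M_t$ of $e_t$ and $\mathcal M'_t$ of $k_t$ have quadratic variations at most $C(N\eta_t)^{-2}$ and $C(N\eta_t)^{-1}$. Apply the exponential martingale inequality on each dyadic range of $\eta_t$. Outside an event of superpolynomially small probability, $|\mathcal M_t|\le\ell/(N\eta_t)$ and $\|\mathcal M'_t\|\le\ell(N\eta_t)^{-1/2}$ up to the stopping time. Hence
\[
|e_t|\le\frac{C\ell}{N\eta_t}+\int_0^t\frac{b(\zeta)+|e_s|}{\eta_s}\,|e_s|\,ds .
\]
Since $d\eta_s=-b(\zeta)\,ds$, the Gronwall factor between times $s$ and $t$ is at most $2\eta_s/\eta_t$. We obtain
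\begin{equation}\label{first}
|e_t|\le\frac{C\ell\log N}{N\eta_t},\qquad \|k_t\|\le\|k_0\|+\|\mathcal M_t'\|+\frac{C\ell^2}{N\eta_t}\le\frac34 .
\end{equation}
So the last two stopping conditions are never met. By \eqref{poly}, the dependence on $\zeta$ is Lipschitz with a polynomial constant. A union bound over a fine net makes the bounds $|e_t|\le\ell^2/(N\eta_t)$ and $\|k_t\|\le1$ simultaneous for all $\zeta,t$ with $\eta_t\ge2N^{-9/10}$.

It remains to remove the factors $\ell$. Let $|\zeta|\le N^{-2/3}$ and $\Im\zeta\ge N^{-4/5}$. Cauchy's estimate on a disc of radius proportional to $\eta_t$ gives $|\partial_\zeta e_t|\le C\ell^2/(N\eta_t^2)$. On the other hand,
\[
\partial_\zeta e_t=-\bigl(1-(1-t)m'\bigr)\tr G_t^2-m' .
\]
The bracket has modulus at least $\frac12$ if $1-t$ is small, and otherwise $\eta_t$ is bounded below. Therefore $|\tr G_t^2|\le C+C\ell^2/(N\eta_t^2)$, and $\int_0^1|\tr G_t^2|\,dt\le C$. Gronwall's lemma applied to \eqref{ito} now gives
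\[
|e_1|\le C\sup_t|\mathcal M_t|+\frac{C}{N\Im\zeta}.
\]
Doob's inequality and $|m(\zeta)-m|\le CN^{-2/3}$ yield the first bound in \eqref{LL}. The second follows from \eqref{first} and $\E\|\mathcal M_1'\|^2\le C/(N\Im\zeta)$. The exceptional events are negligible by \eqref{poly}.

\section*{\small Appendix B: verification of the bulk condition}

We prove Proposition \ref{prop}. For $|E|\le E_0$ and $0\le\alpha\le1$, the point $m_{sc}(z)$ is a simple zero of $\mu-(z-\mu)^{-1}$. By compactness the derivative there is bounded away from zero, and $-\Im m_{sc}\ge2b_0$ for some $b_0>0$. Put
\[
\psi(\mu)=\tr(Z-\mu)^{-1}-(z-\mu)^{-1},\qquad \Im\mu\le-b_0 .
\]
By Rouch\'e's theorem it suffices to show that $\psi$ is small enough on a small circle around $m_{sc}$. In case (i) the matrix $Z-z$ has rank at most $\theta N$, so $|\psi|\le2\theta/b_0$.

In case (ii) let $V'$ be the direct sum of the Gaussian blocks of the $D$ neighbouring grains, and condition on everything else. Then $Z=z-t^\dagger(Z'-V')^{-1}t$, with a fixed matrix $Z'$ satisfying $\Im Z'\ge\alpha$. We use the Wegner estimate of Peled, Schenker, Shamis and Sodin \cite{PSSS}: for every fixed Hermitian matrix $X$ over $\mathbb F$, the mean number of eigenvalues of $X-V'$ in an interval $I$ is at most $CDN|I|$, with an absolute constant $C$.

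First replace $Z'$ by such an $X$, and separate the eigenvalues of $X-V'$ in $[-\theta,\theta]$ from the others. Then $Z-z$ is the sum of a Hermitian matrix of norm at most $\theta$ and a Hermitian matrix of mean rank at most $CDN\theta$. So $|\E\psi(\mu)|\le C'\theta$, with $C'$ depending on $b_0$ and $D$.

Next replace $Z'$ by $\Re Z'+s\Im Z'$. Then $\E\psi(\mu)$ is a bounded holomorphic function of $s$ in the upper half-plane, and we have just bounded its boundary values. The same bound therefore holds at $s=i$.

Finally, resampling one row and column of $V'$ changes $Z$ by a matrix of rank at most two. It thus changes $\psi$ by at most $4/(Nb_0)$. By the Efron--Stein inequality the variance of $\psi(\mu)$ is $O(1/N)$. Since $\psi$ is uniformly Lipschitz in $\mu$, Chebyshev's inequality at finitely many points of the circle completes the proof. If $\theta\to0$ the circle can be taken arbitrarily small, which gives the last assertion.

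\begin{thebibliography}{99}
\small
\bibitem{FSS} Y.V. Fyodorov, D.V. Savin and H.-J. Sommers, Scattering, reflection and impedance of waves in chaotic and disordered systems with absorption, J. Phys. A {\bf 38}, 10731 (2005).
\bibitem{FS26} Y.V. Fyodorov and D.V. Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957.
\bibitem{Efe} K.B. Efetov, {\it Supersymmetry in Disorder and Chaos} (Cambridge University Press, 1997).
\bibitem{Zirn} M.R. Zirnbauer, Localization transition on the Bethe lattice, Phys. Rev. B {\bf 34}, 6394 (1986).
\bibitem{F} Y.V. Fyodorov, On the density of complex eigenvalues of Wigner reaction matrix in a disordered or chaotic system with absorption, arXiv:2308.05682.
\bibitem{FST} Y.V. Fyodorov, M.A. Skvortsov and K.S. Tikhonov, Resonances in a single-lead reflection from a disordered medium: $\sigma$-model approach, arXiv:2211.03376.
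\bibitem{MF} A.D. Mirlin and Y.V. Fyodorov, Distribution of local densities of states, order parameter function, and critical behavior near the Anderson transition, Phys. Rev. Lett. {\bf 72}, 526 (1994).
\bibitem{MFME} A.D. Mirlin, Y.V. Fyodorov, A. Mildenberger and F. Evers, Exact relations between multifractal exponents at the Anderson transition, Phys. Rev. Lett. {\bf 97}, 046803 (2006).
\bibitem{Bro} P.W. Brouwer, Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads, Phys. Rev. B {\bf 51}, 16878 (1995).
\bibitem{FKN} Y.V. Fyodorov, B.A. Khoruzhenko and A. Nock, Universal $K$-matrix distribution in $\beta=2$ ensembles of random matrices, J. Phys. A {\bf 46}, 262001 (2013).
\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, Probab. Theory Relat. Fields {\bf 163}, 61 (2015).
\bibitem{ShSh} M. Shcherbina and T. Shcherbina, Universality for 1d random band matrices: sigma-model approximation, J. Stat. Phys. {\bf 172}, 627 (2018).
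\bibitem{YY} F. Yang and J. Yin, Delocalization and bulk universality for finite-volume Anderson models at weak disorder, arXiv:2612.36895.
\bibitem{BB97} P.W. Brouwer and C.W.J. Beenakker, Voltage-probe and imaginary-potential models for dephasing in a chaotic quantum dot, Phys. Rev. B {\bf 55}, 4695 (1997).
\bibitem{BB01} C.W.J. Beenakker and P.W. Brouwer, Distribution of the reflection eigenvalues of a weakly absorbing chaotic cavity, Physica E {\bf 9}, 463 (2001).
\bibitem{SS} D.V. Savin and H.-J. Sommers, Distribution of reflection eigenvalues in many-channel chaotic cavities with absorption, Phys. Rev. E {\bf 69}, 035201 (2004).
\bibitem{PSSS} R. Peled, J. Schenker, M. Shamis and S. Sodin, On the Wegner orbital model, Int. Math. Res. Not. {\bf 2019}, 1030.
\bibitem{Hua} L.K. Hua, {\it Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains} (AMS, 1963).
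\bibitem{Ner} Yu.A. Neretin, Hua-type integrals over unitary groups and over projective limits of unitary groups, Duke Math. J. {\bf 114}, 239 (2002).
\bibitem{BH} P. Bourgade and J. Huang, Loop equations characterize random matrix statistics, arXiv:2607.07617.
\bibitem{Mehta} M.L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{OV} G. Olshanski and A. Vershik, Ergodic unitarily invariant measures on the space of infinite Hermitian matrices, Amer. Math. Soc. Transl. Ser. 2 {\bf 175}, 137 (1996).
\bibitem{BO} A. Borodin and G. Olshanski, Infinite random matrices and ergodic measures, Commun. Math. Phys. {\bf 223}, 87 (2001).
\bibitem{Bee} C.W.J. Beenakker, Random-matrix theory of quantum transport, Rev. Mod. Phys. {\bf 69}, 731 (1997).
\bibitem{VK} P. Vidal and E. Kanzieper, Statistics of reflection eigenvalues in chaotic cavities with nonideal leads, Phys. Rev. Lett. {\bf 108}, 206806 (2012).
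\bibitem{KK} M. Kieburg and H. K\"osters, Exact relation between singular value and eigenvalue statistics, Random Matrices Theory Appl. {\bf 5}, 1650015 (2016).
\bibitem{Rains} E.M. Rains, High powers of random elements of compact Lie groups, Probab. Theory Relat. Fields {\bf 107}, 219 (1997).
\bibitem{HL} J. Huang and B. Landon, Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials, Probab. Theory Relat. Fields {\bf 175}, 209 (2019).
\bibitem{vSW} P. von Soosten and S. Warzel, Random characteristics for Wigner matrices, Electron. Commun. Probab. {\bf 24}, no. 75 (2019).
\end{thebibliography}

\end{document}
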